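\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bbr}{\mathbb R}
\newcommand{\bbp}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\sK}{\mathsf K}
\newcommand{\sT}{\mathsf T}
\newcommand{\pa}{\partial}
\newcommand{\veps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title[Convergence rates for optimal controls on the sphere]{Sharp convergence rates for optimal controls of diffusive swarming particles on the sphere}
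\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider density tracking for the noisy Kuramoto model on the unit sphere. The drift and the interaction gain range over a closed convex set of uniformly bounded controls. Jung and Kim showed that weak limits of $N$-particle optimal controls are optimal for the mean-field problem, and we make this limit quantitative. For square-integrable initial densities and targets, we identify the $1/N$ correction to the optimal value. For bounded initial densities and positive running and control weights, we prove that the optimal controls converge in $L^2$ at the rate $1/N$ for almost every continuous target, in the Gaussian sense. For these targets, the mean-field control is optimal for the particles up to $\mathcal O(N^{-2})$. No convexity or smallness of the cost is assumed. Under the same assumptions, corrected mean-field problems approximate the particle controls to any order $N^{-m}$, in probability with respect to the target. The rates $1/N$ and $N^{-2}$ are sharp for the admissible set of Jung and Kim when the initial density is continuous with nonzero mean. For suitable other admissible sets, convergence at an exceptional target is arbitrarily slow.
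\end{abstract}

\maketitle

\section{Introduction}

Agents that align their directions of motion are naturally modeled on the unit sphere \cite{Lo09}, and a large population of them is described by a nonlinear Fokker--Planck equation \cite{BCC12}. To steer such a population, one computes an optimal control for this equation and applies it to the finite system. This raises two questions: how far is this control from an optimal control of the finite system, and how much is lost by using it? In this work, we study both questions for the problem of Jung and Kim \cite{JK}, which extends the Kuramoto control problem of \cite{CWZ,SBB22} to higher dimensions.

Let $X:=\mathbb S^{d-1}$, $d\ge2$, carry the normalized surface measure, and fix $\sigma,T>0$. We write $Q:=[0,T]\times X$. The mean-field model is
\begin{equation}\label{MF}
\pa_tf+\nabla\cdot\big((\Psi\omega+\kappa L[f])f\big)=\sigma\Delta f,\qquad f(0)=f_0,
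\end{equation}
where $f_0$ is a probability density and
\[
L[f]:=\bbp(\omega)\mu[f],\qquad \mu[f]:=\int_X\omega f\,d\omega,\qquad \bbp(\omega):=I-\omega\otimes\omega .
\]
The control $u=(\Psi,\kappa)$ consists of a skew-symmetric matrix field and a scalar field on $Q$, and $\|u\|$ denotes its $L^2(Q)$-norm. We call a set $\cU$ of controls \emph{admissible} if it is nonempty, convex, closed in $L^2(Q)$ and bounded in $L^\infty(Q)$. An example is the set used in \cite{JK},
\[
\cU_{q,M}:=\{u:\text{every entry of $u$ has norm at most $M$ in }L^\infty(0,T;W^{1,q}(X))\},
\]
with $q>d-1$ and $M>0$. At the microscopic level, the joint density of $N$ particles solves the Liouville equation
\begin{equation}\label{Liou}
\pa_tf^N+\sum_{i=1}^N\nabla_i\cdot\Big(\Big(\Psi(t,\omega_i)\omega_i+\frac{\kappa(t,\omega_i)}N\sum_{j=1}^N\bbp(\omega_i)\omega_j\Big)f^N\Big)=\sigma\sum_{i=1}^N\Delta_if^N
\end{equation}
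with $f^N(0)=f_0^{\otimes N}$. Its $k$-particle marginal is denoted by $f^{N;k}$.

Next, we introduce the costs. For $\alpha,\beta,\lambda_1,\lambda_2\ge0$, let $H$ be the $L^2$ space on $Q$ with
\[
\|h\|_H^2:=\alpha\int_Q|h|^2\,d\omega dt+\beta\int_X|h(T)|^2d\omega,
\]
and set $\|u\|_\lambda^2:=\lambda_1\|\Psi\|^2+\lambda_2\|\kappa\|^2$. Given a target $z\in H$, we minimize
\[
\cJ(u):=\tfrac12\|f[u]-z\|_H^2+\tfrac12\|u\|_\lambda^2,\qquad
\cJ_N(u):=\tfrac12\|f^{N;1}[u]-z\|_H^2+\tfrac12\|u\|_\lambda^2
\]
over $\cU$. The optimal values are $V$ and $V_N$, and $u^N$ denotes any minimizer of $\cJ_N$. For $\cU=\cU_{q,M}$ and $f_0\in H^1(X)$, it is shown in \cite[Theorem 1.1]{JK} that $u^N$ exists, that $f^{N;1}-f=\mathcal O(N^{-1/2})$ in $L^\infty(0,T;L^1)$, and that weak accumulation points of $(u^N)$ minimize $\cJ$.

For a fixed control, much more is known about the densities. Lacker \cite{La23} obtained the sharp order $1/N$ for a class of interacting diffusions. Hess-Childs and Rowan \cite{HR} proved expansions to all orders in a weighted $L^2$ space for bounded interactions on $\bbr^d$ and $\mathbb T^d$; see also \cite{PP,PPS}. Such estimates give no rate for minimizers, because $\cJ$ is not convex in general. Even if $\cJ$ grows quadratically around its minimizer, a uniform bound $\cJ_N-\cJ=\mathcal O(1/N)$ yields only the rate $N^{-1/2}$.

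Rates for optimal controls are known in other settings. Burger, Pinnau, Totzeck and Tse \cite{BPTT} treat deterministic particles with a large control weight. Cardaliaguet, Jackson, Mimikos-Stamatopoulos and Souganidis \cite{CJMS} prove the rate $1/N$ for values and feedbacks on an open dense set of initial conditions; see \cite{Mu} for global rates. In \cite{CJMS}, the controls are unconstrained and may depend on all particles, the costs are smooth functions of the empirical measure, and the proof uses dynamic programming. That method does not apply to $\cJ_N$, which depends nonlinearly on a marginal density. To our knowledge, no rate for $u^N$ was previously known, even for $d=2$.

We need two more definitions. First, in Section \ref{sec:corr} we construct correctors $g_0=f,g_1,g_2,\dots$, which depend on $u$ but not on $N$. For $j\ge1$, the function $g_j$ is obtained from finitely many linear equations on $X^k$ with $k\le2j$. We put
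\begin{gather*}
S_{N,m}[u]:=\sum_{j=0}^{m-1}\frac{g_j[u]}{N^j},\qquad
\cJ_{N,m}(u):=\tfrac12\|S_{N,m}[u]-z\|_H^2+\tfrac12\|u\|_\lambda^2,\\
\cI(u):=\la f[u]-z,g_1[u]\ra_H .
\end{gather*}
Thus $\cJ_{N,1}=\cJ$. We write $u^{N,m}$ for any minimizer of $\cJ_{N,m}$. Second, we let
\[
\cZ:=\Big\{z\in C(Q):\int_Xz(t,\omega)\,d\omega=1\text{ for all }t\Big\},
\]
and we fix an arbitrary Gaussian measure $\gamma$ on $C(Q)$ whose support is $\cZ$. The strictly positive target densities form an open subset of $\cZ$, so they have positive measure. Our main results are the following.

\begin{theorem}\label{T1}
Let $\cU$ be admissible, let $f_0\in L^p(X)$ be a probability density with $2\le p\le\infty$, and let $z\in H$.
\begin{enumerate}
\item (Existence) The functionals $\cJ$, $\cJ_N$ and $\cJ_{N,m}$ attain their minima on $\cU$.

\item (Mean-field expansion) For each $m\ge1$, there is $C$ independent of $N$ and of $u,u'\in\cU$ such that $R[u]:=f^{N;1}[u]-S_{N,m}[u]$ satisfies
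\begin{equation}\label{exp}
\sup_{t\le T}\|R[u](t)\|_{L^p}\le CN^{-m}.
\end{equation}
If $p=\infty$, then also
\begin{equation}\label{expLip}
\sup_{t\le T}\|R[u](t)-R[u'](t)\|_{L^2}\le CN^{-m}\|u-u'\| .
\end{equation}

\item (Optimal values and selection) Let $\mathcal M$ be the set of minimizers of $\cJ$. Then
\[
V_N=V+\frac1N\min_{\mathcal M}\cI+o\Big(\frac1N\Big),
\]
and every weak accumulation point of $(u^N)$ lies in $\mathcal M$ and minimizes $\cI$ there. If $\lambda_1,\lambda_2>0$, weakly convergent subsequences of $(u^N)$ converge strongly in $L^2(Q)$.

\item (Rate for the optimal controls) Suppose $p=\infty$ and $\alpha,\lambda_1,\lambda_2>0$. For $\gamma$-almost every $z\in\cZ$, the functional $\cJ$ has a unique minimizer $\bar u$, and for all $N$,
\[
\|u^N-\bar u\|\le\frac{C_z}N,\qquad
\cJ_N(\bar u)-V_N\le\frac{C_z}{N^2},\qquad
\Big|V_N-V-\frac{\cI(\bar u)}N\Big|\le\frac{C_z}{N^2}.
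\]

\item (Approximation of the controls to any order) Under the assumptions of (4), let $m\ge2$ and $\eta>0$. There is $C$ such that, for each $N$,
\[
\|u^N-u^{N,m}\|\le CN^{-m},\qquad \cJ_N(u^{N,m})-V_N\le CN^{-2m}
\]
for all targets outside a set of $\gamma$-measure at most $\eta$, which may depend on $N$. Moreover, for $\gamma$-almost every $z$, we have $\|u^N-u^{N,m}\|\le C_zN^{1-m}\log^2N$ for all $N\ge2$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{T2}
Suppose $\alpha,\lambda_1,\lambda_2>0$.
\begin{enumerate}
\item (Sharpness) Let $\cU=\cU_{q,M}$, and let $f_0$ be a continuous probability density with $\mu[f_0]\ne0$. On a set of targets of positive $\gamma$-measure, the conclusions of Theorem \ref{T1}(4) hold and
\begin{gather*}
\limsup_{N\to\infty}N\|u^N-\bar u\|>0,\qquad
\limsup_{N\to\infty}N^2\big(\cJ_N(\bar u)-V_N\big)>0,\\
\lim_{N\to\infty}N(V_N-V)>0 .
\end{gather*}

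\item (Exceptional targets) Let $f_0=1+\frac12\omega\cdot\mathbf e_1$ and $z=1-\frac12\omega\cdot\mathbf e_1$, and let $\lambda_1$ be sufficiently small. For every positive sequence $\veps_N\to0$, there is an admissible set of constant controls on which $\cJ$ has a unique minimizer $\bar u$ and $\|u^N-\bar u\|\ge\veps_N$ for all large $N$.
\end{enumerate}
\end{theorem}

\begin{remark}
Assertions (1)--(3) of Theorem \ref{T1} contain the three assertions of \cite[Theorem 1.1]{JK}, with less regularity of the data and the controls. We need $\sigma>0$, as do the estimates in \cite{JK}. Assertions (4) and (5) require a bounded initial density, which follows from $f_0\in H^1(X)$ only for $d=2$, and they do not cover $\alpha=0$. The admissible set in Theorem \ref{T2}(2) depends on $(\veps_N)$. We do not decide whether slow convergence occurs for $\cU_{q,M}$ itself.
\end{remark}

\begin{remark}
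Estimate \eqref{exp} is the counterpart on the sphere of the expansion in \cite{HR}. We use the correlation errors of \cite{PP,PPS}, and we follow \cite{HR} in iterating a hierarchy of energy estimates over short time intervals. The new estimate is \eqref{expLip}, in which the controls are compared only in $L^2$. Generic nondegeneracy under linear perturbations is a familiar principle in finite-dimensional optimization \cite{BDL,DL}, and the use of Alexandrov's theorem for this purpose is classical. For tracking problems, see \cite{DCL} on growth and perturbations of the target, and \cite{CH} on nonuniqueness. Here we apply this principle to all the corrected problems simultaneously.
\end{remark}

The paper proceeds as follows. Section \ref{sec:2} collects a priori estimates and defines the correctors. Theorem \ref{T1} is proved in Section \ref{sec:3}, and Theorem \ref{T2} in Section \ref{sec:4}.

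\section{Preliminaries}\label{sec:2}

We write $n:=d-1$, $[k]:=\{1,\dots,k\}$ and $\|\cdot\|_r$ for the norm of $L^r(X^k)$. Constants $C$ may depend on the data and on $m$, but never on $N$ or on the controls in $\cU$. They depend on $k$ only when written $C_k$. Primed quantities belong to a second control $u'$, and $v:=u-u'$.

\subsection{Parabolic estimates on the sphere}

Let
\[
W_k:=L^2(0,T;H^1(X^k))\cap H^1(0,T;H^{-1}(X^k))\subset C([0,T];L^2(X^k)),
\]
and $W:=W_1$. We say that $h\in W_k$ \emph{has flux} $F=(F_i)_{i\le k}$ if $\pa_th-\sigma\Delta h+\sum_i\nabla_i\cdot F_i=0$. For square-integrable $F$, Duhamel's formula holds, and
\begin{equation}\label{energy}
\frac d{dt}\|h\|_2^2+\sigma\|\nabla h\|_2^2\le\frac1\sigma\sum_{i=1}^k\|F_i\|_2^2 .
\end{equation}
For $1\le r\le r'\le\infty$ and $0<t\le T$, we have
\begin{equation}\label{heat}
\|e^{\sigma t\Delta}\nabla_i\cdot F_i\|_{r'}\le Ct^{-1/2}\big(Ct^{-n/2}\big)^{k(1/r-1/r')}\|F_i\|_r .
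\end{equation}
To see this, split the semigroup into two halves. By the Gaussian bounds for the heat kernel of $X$ and its gradient (see \cite{Hs}), the half containing $\nabla_i\cdot$ has norm at most $Ct^{-1/2}$ on $L^r$. The other half is a contraction on every $L^r$ and has norm at most $(Ct^{-n/2})^k$ from $L^1$ to $L^\infty$. Interpolation gives \eqref{heat}, and duality gives $\|\nabla e^{\sigma t\Delta}h\|_r\le Ct^{-1/2}\|h\|_r$ on $X$.

We also use the singular Gr\"onwall inequality \cite[Lemma 7.1.1]{He}. If $y\ge0$ is integrable, $\vartheta\in\{0,\frac12\}$ and $y(t)\le at^{-\vartheta}+C\int_0^t(t-s)^{-1/2}y(s)\,ds$, then $y(t)\le C'at^{-\vartheta}$ on $(0,T]$.

Consequently, if the linear operators $\mathcal L_i(t)$ are uniformly bounded on $L^2$ and $L^p$, there is a unique $h\in W_k$ with flux $(\mathcal L_ih+F_i)_i$ and given $h(0)$, and
\begin{equation}\label{linear}
\begin{aligned}
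\|h\|_{W_k}&\le C_k\big(\|h(0)\|_2+\|F\|_{L^2(0,T;L^2)}\big),\\
\sup_t\|h\|_p&\le C_k\big(\|h(0)\|_p+\|F\|_{L^\infty(0,T;L^p)}\big).
\end{aligned}
\end{equation}
When the flux is a bounded vector field times $h$, mass and nonnegativity are preserved. In particular, \eqref{Liou} has a unique solution, which is a symmetric probability density.

\subsection{A priori bounds for the states}

\begin{lemma}\label{L:f}
Equation \eqref{MF} has a unique solution $f\in W$ with values in the probability densities, and $\sup_t\|f\|_p\le C$. If $p=\infty$, then $\|f-f'\|_W\le C\|v\|$, and $\{f[u](T):u\in\cU\}$ is precompact in $C(X)$.
\end{lemma}

\begin{proof}
Replace $\mu[f]$ in \eqref{MF} by a continuous curve $\nu(t)$ in the closed unit ball, and call the solution $f_\nu$. By \eqref{energy},
\[
|\mu[f_\nu]-\mu[f_{\nu'}]|^2(t)\le C\int_0^t|\nu-\nu'|^2ds .
\]
Hence an iterate of $\nu\mapsto\mu[f_\nu]$ is a contraction. The two bounds follow from \eqref{linear}. If $p=\infty$, then $\|f(T)-e^{\sigma\tau\Delta}f(T-\tau)\|_\infty\le C\sqrt\tau$ by \eqref{heat}. For fixed $\tau$, the subtracted term ranges in a compact subset of $C(X)$.
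\end{proof}

\begin{lemma}\label{L:marg}
For $k\le N$, we have $\|f^{N;k}(t)\|_2\le C^k$. If $p=\infty$, then
\[
\|f^{N;k}(t)\|_\infty\le C^k,\qquad \|f^{N;k}[u](t)-f^{N;k}[u'](t)\|_2^2\le NC^k\|v\|^2 .
\]
\end{lemma}

\begin{proof}
Since $f^N\ge0$, integration of \eqref{Liou} shows that $f^{N;k}$ has flux $(c_if^{N;k})_i$ with $|c_i|\le M_0$, where $M_0$ depends only on $\cU$. Thus \eqref{energy} gives the $L^2$ bound.

Let $p=\infty$, fix $t$, and take smooth $\phi_1,\dots,\phi_k\ge0$ on $X$. Picard iteration in $C([0,t];C^1(X))$ gives nonnegative solutions of
\[
\pa_s\psi_i+\sigma\Delta\psi_i+M_0|\nabla\psi_i|=0,\qquad \psi_i(t)=\phi_i .
\]
The singular Gr\"onwall inequality yields $\|\nabla\psi_i(s)\|_1\le C(t-s)^{-1/2}\|\phi_i\|_1$, and hence $\|\psi_i(0)\|_1\le C\|\phi_i\|_1$. Moreover,
\[
\frac d{ds}\int f^{N;k}\prod_i\psi_i(\omega_i)=\sum_i\int f^{N;k}\big(c_i\cdot\nabla\psi_i-M_0|\nabla\psi_i|\big)\prod_{j\ne i}\psi_j\le0 .
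\]
Therefore $\int f^{N;k}(t)\prod_i\phi_i\le C^k\prod_i\|\phi_i\|_1$, which is the $L^\infty$ bound.

Finally, write $F=f^N[u]$ and $F'=f^N[u']$, with drifts $\mathbf b$ and $\mathbf b'$. For smooth drifts and smooth positive data, the relative entropy computation gives
\[
\int\big(\sqrt F-\sqrt{F'}\big)^2(t)\le\int F\log\frac F{F'}(t)\le\frac1{4\sigma}\int_0^t\!\!\int|\mathbf b-\mathbf b'|^2F .
\]
The inequality between the outer terms extends to our setting by approximation and \eqref{linear}. Since $|\mathbf b-\mathbf b'|^2\le C\sum_i|v(s,\omega_i)|^2$ and $f^{N;1}\le C$, the right-hand side is at most $CN\|v\|^2$. By the Cauchy--Schwarz inequality, the left-hand side decreases when we pass to marginals. The $L^\infty$ bound now gives the last assertion.
\end{proof}

\subsection{Correlation errors and correctors}\label{sec:corr}

Set
\[
b:=\Psi\omega+\kappa L[f],\qquad \sK(\omega,\omega_*):=\kappa(t,\omega)\bbp(\omega)(\omega_*-\mu[f]).
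\]
Then particle $i$ has drift $b(\omega_i)+N^{-1}\sum_j\sK(\omega_i,\omega_j)$, and $\int\sK(\omega,\omega_*)f(\omega_*)\,d\omega_*=0$. We define
\[
\Pi_jh:=h-f(\omega_j)\int_Xh\,d\omega_j,\qquad E_k:=\Pi_1\cdots\Pi_kf^{N;k}\quad(1\le k\le N),
\]
with $E_0:=1$ and $E_k:=0$ for $k<0$ or $k>N$. In particular, $E_1=f^{N;1}-f$.

For a family $Y=(Y_k)$ of symmetric functions on $X^k$ and $I\subset[k]$, put
\[
Y_k^I:=\sum_{J\subset I}Y_{k-|J|}(\omega_{[k]\setminus J})\prod_{j\in J}f(\omega_j).
\]
We introduce the operators
\begin{align*}
\cA_{k,i}Y&:=b(\omega_i)Y_k+\int_X\sK(\omega_i,\omega_{k+1})Y_{k+1}^{\{i\}}\,d\omega_{k+1},\\
\cB_{k,i}Y&:=-k\int_X\sK(\omega_i,\omega_{k+1})Y_{k+1}^{\{i\}}\,d\omega_{k+1}+\sK(\omega_i,\omega_i)Y_k^{\{i\}}\\
&\qquad+\sum_{j\in[k]\setminus\{i\}}\Pi_j\big[\sK(\omega_i,\omega_j)Y_k^{\{i,j\}}\big].
\end{align*}
Note that $\cA_{k,i}$ involves only $Y_k,Y_{k+1}$, and $\cB_{k,i}$ only $Y_{k-2},\dots,Y_{k+1}$. Let
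\[
\cN_k(Y;r):=\|Y_k\|_r+\|Y_{k+1}\|_r+\frac kN\big(\|Y_{k-1}\|_r+\|Y_{k-2}\|_r\big).
\]

\begin{lemma}\label{L:flux}
Let $1\le k\le N$. Then $E_k(0)=0$, and $E_k$ has flux $(\cA_{k,i}E+N^{-1}\cB_{k,i}E)_i$. For $2\le r\le p$,
\begin{equation}\label{flux1}
\|\cA_{k,i}Y\|_r+N^{-1}\|\cB_{k,i}Y\|_r\le C\cN_k(Y;r).
\end{equation}
If $p=\infty$ and $\xi(t):=\|v(t)\|_2+\|f(t)-f'(t)\|_2$, then $\int_0^T\xi^2dt\le C\|v\|^2$ and
\begin{equation}\label{flux2}
\|(\cA_{k,i}-\cA'_{k,i})Y\|_2+N^{-1}\|(\cB_{k,i}-\cB'_{k,i})Y\|_2\le C\xi(t)\,\cN_k(Y;\infty).
\end{equation}
\end{lemma}

\begin{proof}
The initial condition follows from $f^N(0)=f_0^{\otimes N}$. Let $\mathcal P:=\pa_t-\sigma\Delta+\sum_{i\le k}\nabla_i\cdot(b(\omega_i)\,\cdot\,)$. Integrating \eqref{Liou}, we find
\[
\mathcal Pf^{N;k}=-\sum_{i\le k}\nabla_i\cdot\Big[\frac1N\sum_{j\le k}\sK(\omega_i,\omega_j)f^{N;k}+\frac{N-k}N\int_X\sK(\omega_i,\omega_{k+1})f^{N;k+1}d\omega_{k+1}\Big].
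\]
Apply $\Pi_1\cdots\Pi_k$. Each $\Pi_j$ commutes with $\mathcal P$ because $f$ solves \eqref{MF}, and $\Pi_i\nabla_i\cdot=\nabla_i\cdot$. We may insert $\Pi_{k+1}$ in front of $f^{N;k+1}$, since $\sK$ is centered. Writing the identity as $\Pi_j+f(\omega_j)\int d\omega_j$ for $j\in I$, we also have
\[
\prod_{j\in[k]\setminus I}\Pi_j\,f^{N;k}=E_k^I .
\]
This gives the stated flux.

Estimate \eqref{flux1} holds because $b$ and $\sK$ are bounded and $\|f\|_r\le C$. Each of the $\mathcal O(k)$ terms in the flux contains a bounded number of the factors $b,\sK,f$. For \eqref{flux2}, replace these factors one at a time. The difference of a factor is at most $C\xi(t)$ in $L^2$, and we estimate the remaining factors in $L^\infty$.
\end{proof}

We now define families $G^j=(G^j_k)$ by matching powers of $1/N$. Let $G^0_0:=1$ and $G^0_k:=0$ for $k\ne0$. For $j\ge1$, let $G^j_k:=0$ unless $1\le k\le2j$, and for $k=2j,2j-1,\dots,1$ require that
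\begin{equation}\label{corr}
G^j_k(0)=0,\qquad G^j_k\text{ has flux }(\cA_{k,i}G^j+\cB_{k,i}G^{j-1})_i .
\end{equation}
Each step is a linear problem covered by \eqref{linear}, posed on symmetric functions. For $k>2j$, \eqref{corr} holds trivially. Induction with \eqref{linear} and Lemma \ref{L:flux} shows that
\begin{equation}\label{corrbd}
\sup_t\|G^j_k\|_p\le C_j,\qquad \sup_t\|G^j_k[u]-G^j_k[u']\|_2\le C_j\|v\|\quad\text{if }p=\infty .
\end{equation}
The correctors are $g_0:=f$ and $g_j:=G^j_1$ for $j\ge1$. For instance, $g_1$ has flux
\begin{equation}\label{g1}
bg_1+\int_X\sK(\omega,\omega_*)\big(G^1_2(\omega,\omega_*)+f(\omega)g_1(\omega_*)\big)d\omega_*-\kappa L[f]f .
\end{equation}

\subsection{Null sets of targets}

Let $\cZ_0:=\cZ-1$. The Cameron--Martin space $\mathcal D$ of $\gamma$ is a dense subspace of $\cZ_0$, and translations by its elements preserve $\gamma$-null sets \cite[Theorems 2.4.5 and 3.6.1]{Bo}. Fubini's theorem therefore gives, for a Borel set $B\subset\cZ$ and $e_1,\dots,e_\ell\in\mathcal D$,
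\begin{equation}\label{Fub}
\gamma(B)=0\iff\big|\{a\in\bbr^\ell:z+a\cdot e\in B\}\big|=0\ \text{ for $\gamma$-a.e. }z .
\end{equation}
Here $a\cdot e:=\sum_ia_ie_i$. We fix a sequence $(e_i)\subset\mathcal D$ that is dense in $\cZ_0$.

\section{Convergence of the optimal control problems}\label{sec:3}

\subsection{Proof of Theorem \ref{T1}(1)}

Consider a weakly convergent sequence in $\cU$. Each of the states $f$, $f^N$ and $G^j_k$ has flux bounded in $L^\infty(0,T;L^2)$. We have $\|e^{\sigma t\Delta}\nabla\cdot F\|_{H^{1/2}}\le C_kt^{-3/4}\|F\|_2$. Hence, after subtracting the heat evolution of the initial datum, each state is bounded in $L^\infty(0,T;H^{1/2})\cap H^1(0,T;H^{-1})$. It is therefore precompact in $C([0,T];L^2)$ by \cite[Corollary 4]{Si}.

The fluxes are linear in the control, with coefficients that depend continuously in $L^2$ on the states. Thus we can pass to the limit, and uniqueness identifies the limits as the states of the limiting control. The tracking terms and $\cI$ are consequently weakly continuous. Since $\cU$ is weakly compact and $\|\cdot\|_\lambda$ is weakly lower semicontinuous, the minima are attained. \qed

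\subsection{Proof of Theorem \ref{T1}(2)}

We begin with a lemma on differential inequalities. It allows an a priori bound that grows with $N$, which is all that Lemma \ref{L:marg} provides for differences.

\begin{lemma}\label{L:hier}
Let $B\ge3$, and let $\varsigma\ge0$ satisfy $\int_0^T\varsigma\,dt\le1$. Suppose that $y_1,\dots,y_N\ge0$ are absolutely continuous, $y_k(0)=0$, $y_k\le NB^k$, and
\[
\dot y_k\le Bk(y_k+y_{k+1})+\frac{Bk^3}{N^2}(y_{k-1}+y_{k-2})+\varsigma(t)(Bk)^{Bk}N^{-k},
\]
where $y_{-1}=y_0=y_{N+1}=0$. Then $y_k\le(Ck)^{Ck}N^{-k}$ on $[0,T]$, with $C=C(B,T)$.
\end{lemma}

\begin{proof}
Let $\tau:=1/(16B^2)$. Suppose that $y_k(t_0)\le\pi_k:=(ak)^{ak}N^{-k}$ for all $k$ and some $a\ge B$. It suffices to prove a bound of the same form on $[t_0,t_0+\tau]\cap[0,T]$, with a new constant depending only on $a$ and $B$. The a priori bound handles bounded $N$, so we take $N$ large.

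Put $K:=\lfloor N^{1/(2a)}\rfloor$ and $\pi_0=\pi_{-1}=0$. For $1\le k\le K$,
\[
\frac{\pi_{k+1}}{\pi_k}\le\frac{(2eak)^a}N\le1,\qquad
\frac{k^2}{N^2}(\pi_{k-1}+\pi_{k-2})\le\frac{2k^2}{(ak)^a}\pi_k\le\pi_k .
\]
Define
\[
P_k(t):=\pi_ke^{4Bk(t-t_0)}\Big(1+\int_{t_0}^t\varsigma\Big),\qquad
Z_k(t):=N2^{-K}\Big(\frac1{2B}-4B(t-t_0)\Big)^{-k}.
\]
Since $e^{4B\tau}\le2$, the family $(P_k)$ is a supersolution of the system for $k\le K$. The family $(Z_k)$ increases with $k$ and satisfies $\dot Z_k=4BkZ_{k+1}$, so it is a supersolution of the homogeneous system. Moreover, $Z_{K+1}\ge NB^{K+1}\ge y_{K+1}$. Gr\"onwall's inequality for $\sum_{k\le K}(y_k-P_k-Z_k)_+$ gives
\[
y_k\le P_k+Z_k\le2^{k+1}\pi_k+N2^{-K}(4B)^k,\qquad k\le K .
\]
If $k\le\sqrt K$, then $N2^{-K}\le N^{-k}$ for large $N$, and the claim follows. If $k>\sqrt K$, then $N\le k^{4a}$, and the a priori bound gives $y_k\le B^kk^{8ak}N^{-k}$.
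\end{proof}

\begin{proposition}\label{P:E}
For $1\le k\le N$, we have $\sup_t\|E_k\|_p\le(Ck)^{Ck}N^{-k/2}$. If $p=\infty$, then
\[
\sup_t\|E_k[u]-E_k[u']\|_2\le(Ck)^{Ck}N^{-k/2}\|v\| .
\]
\end{proposition}

\begin{proof}
We divide the proof into three estimates.

\smallskip
\noindent$\bullet$ (The $L^2$ estimate): Let $y_k:=\|E_k\|_2^2$. Lemma \ref{L:marg} gives $y_k\le C^k$, and \eqref{energy} and \eqref{flux1} give $\dot y_k\le Ck\,\cN_k(E;2)^2$. The terms containing $E_0$ occur only for $k=1,2$ and are at most $CN^{-k}$. Hence Lemma \ref{L:hier} applies.

\smallskip
\noindent$\bullet$ (The $L^p$ estimate): Let $M_k(r):=\max_{0\le l\le k}N^{l/2}\sup_t\|E_l\|_r$. Suppose that $2\le r\le r'\le p$ and $1/r-1/r'\le1/(2nk)$. For $l\le k$, the kernel in \eqref{heat} on $X^l$ is at most $Ct^{-3/4}$. Thus Duhamel's formula and \eqref{flux1} yield
\[
M_k(r')\le Ck^2M_{k+1}(r).
\]
We apply this at the levels $k,k+1,\dots,k'-1$, where $k':=3^nk$. Since $\sum_{l=k}^{k'-1}1/(2nl)\ge1/2$, these steps lead from the exponent $p$ to the exponent $2$. Hence
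\[
M_k(p)\le(Ck'^2)^{k'}M_{k'}(2)\le(Ck)^{Ck}.
\]

\noindent$\bullet$ (The estimate for differences): Let $p=\infty$, $v\ne0$ and $D_k:=E_k[u]-E_k[u']$, so that $D_0=0$. On $L^2$, we have $\|\Pi_j\|\le C$ and $\|\Pi_j-\Pi_j'\|\le C\|v\|$. Telescoping and Lemma \ref{L:marg} give $\|D_k\|_2^2\le NC^k\|v\|^2$. By Lemma \ref{L:flux} and the $L^\infty$ estimate just proved,
\[
\frac d{dt}\|D_k\|_2^2\le Ck\,\cN_k(D;2)^2+\xi(t)^2(Ck)^{Ck}N^{-k}.
\]
We conclude by applying Lemma \ref{L:hier} to $y_k:=\|D_k\|_2^2/\|v\|^2$.
\end{proof}

\noindent\textit{Proof of Theorem \ref{T1}(2):}
Let $R^m:=E-\sum_{j<m}N^{-j}G^j$, so that $R^m_1=R[u]$ for $m\ge1$. We claim that, for all $m,k\ge0$,
\begin{equation}\label{Rm}
\sup_t\|R^m_k\|_p\le C_kN^{-m},\qquad
\sup_t\|R^m_k[u]-R^m_k[u']\|_2\le C_kN^{-m}\|v\|\quad\text{if }p=\infty .
\end{equation}
If $k\ge2m$, then $R^m_k=E_k$, and \eqref{Rm} follows from Proposition \ref{P:E}. This includes the case $m=0$. For $m\ge1$, we have $R^m_0=0$, and by \eqref{corrbd} we may assume $N\ge2m$.

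For $1\le k<2m$, the function $R^m_k$ vanishes initially. By Lemma \ref{L:flux} and \eqref{corr}, its flux is
\[
\big(\cA_{k,i}R^m+N^{-1}\cB_{k,i}R^{m-1}\big)_i .
\]
We use induction on $m$ and, for fixed $m$, downward induction on $k$. The part of the flux that does not contain $R^m_k$ is $\mathcal O(N^{-m})$ in $L^\infty(0,T;L^p)$, so \eqref{linear} gives the first bound.

For the second bound, subtract the equations for $u$ and $u'$. The source consists of differences of $R^m_{k+1}$ and of $N^{-1}R^{m-1}$, and of terms with changed coefficients. The former are controlled by induction. The latter are at most $C\xi(t)N^{-m}$ in $L^2$, by \eqref{flux2} and the first bound. Another application of \eqref{linear} proves \eqref{Rm}. \qed

\subsection{Proof of Theorem \ref{T1}(3)}

By \eqref{exp} with $m=2$,
\begin{equation}\label{Jexp}
\cJ_N=\cJ+N^{-1}\cI+\mathcal O(N^{-2})\quad\text{uniformly on }\cU .
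\end{equation}
The set $\mathcal M$ is weakly compact, so $c_*:=\min_{\mathcal M}\cI$ is attained. Comparing $u^N$ with a control that attains it, we obtain
\[
V+\frac{\cI(u^N)}N-\frac C{N^2}\le\cJ(u^N)+\frac{\cI(u^N)}N-\frac C{N^2}\le V_N\le V+\frac{c_*}N+\frac C{N^2}.
\]
Thus $\cJ(u^N)\to V$ and $\limsup\cI(u^N)\le c_*$. Every weak accumulation point therefore belongs to $\mathcal M$ and satisfies $\cI=c_*$. It follows that $\cI(u^N)\to c_*$, which gives the expansion of $V_N$.

Along a weakly convergent subsequence, both $\cJ(u^N)$ and its tracking part converge to their values at the limit. Hence so does $\|u^N\|_\lambda$, and the convergence is strong when $\lambda_1,\lambda_2>0$. \qed

\subsection{Proof of Theorem \ref{T1}(4) and (5)}

From now on, $p=\infty$, $\alpha,\lambda_1,\lambda_2>0$ and $z\in\cZ$. We use the equivalent norm $\|\cdot\|_\lambda$ for controls and drop the subscript. On $Q$, the norm $\|\cdot\|_\infty$ is the supremum over all $t\in[0,T]$ of the $L^\infty(X)$-norms.

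We have
\[
\cJ_N-\cJ_{N,m}=\big\la R[u],\tfrac12(f^{N;1}+S_{N,m})-z\big\ra_H .
\]
By \eqref{exp}, \eqref{expLip} and \eqref{corrbd}, this function is Lipschitz on $\cU$ with constant $CN^{-m}$, uniformly for bounded $z$. Therefore
\begin{equation}\label{basic}
\big[\cJ_{N,m}(u^N)-\cJ_{N,m}(u^{N,m})\big]+\big[\cJ_N(u^{N,m})-V_N\big]\le CN^{-m}\|u^N-u^{N,m}\|,
\end{equation}
and both brackets are nonnegative. We will bound the first bracket from below. The first step is to show that $\cJ$ is coercive to second order, up to finitely many observations of the state.

\begin{lemma}\label{L:second}
Let $u,u'\in\cU$ and $w:=f-f'$. The one-sided derivative $d\cJ(u';v)$ exists, and
\[
\cJ(u)-\cJ(u')-d\cJ(u';v)=\tfrac12\|v\|^2+\tfrac12\|w\|_H^2+\mathcal R,
\]
where
\begin{equation}\label{Ra}
|\mathcal R|\le C\|f'-z\|_\infty\|v\|^2 .
\end{equation}
For each compact $\cK\subset\cZ$, there is an integer $\ell$ such that, for all $z\in\cK$ and $u,u'\in\cU$,
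\begin{equation}\label{Rb}
|\mathcal R|\le\tfrac14\|v\|^2+\ell\sum_{i\le\ell}\la w,e_i\ra_H^2 .
\end{equation}
\end{lemma}

\begin{proof}
\noindent$\bullet$ (The remainder): Put $B_v:=(\Psi-\Psi')\omega+(\kappa-\kappa')L[f']$. Then $w$ has flux $b'w+\kappa'L[w]f'+B_vf'+\mathsf r$, where
\[
\mathsf r:=(B_v+\kappa L[w])w+(\kappa-\kappa')L[w]f',\qquad
|\mathsf r|\le C(|v|+|\mu[w]|)(|w|+|\mu[w]|).
\]
Let $\zeta:=f'-z$, and let $\varphi\in W$ solve the adjoint equation
\[
-\pa_t\varphi-\sigma\Delta\varphi=b'\cdot\nabla\varphi+\omega\cdot\int_X\kappa'f'\nabla\varphi\,d\omega_*+\alpha\zeta,\qquad\varphi(T)=\beta\zeta(T).
\]
Integration by parts gives $\la\zeta,w\ra_H=\int_Q\nabla\varphi\cdot(B_vf'+\mathsf r)$. Hence the stated identity holds with $\mathcal R:=\int_Q\nabla\varphi\cdot\mathsf r$ and the linear form $\la u',v\ra+\int_Q\nabla\varphi\cdot B_vf'$. Once \eqref{Ra} is proved, replacing $v$ by $sv$ shows that this form is $d\cJ(u';v)$. By Lemma \ref{L:f},
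\begin{equation}\label{Rc}
|\mathcal R|\le C\|v\|\big(\|w\nabla\varphi\|_{L^2(Q)}+\||\mu[w]|\nabla\varphi\|_{L^2(Q)}\big).
\end{equation}

\noindent$\bullet$ (Estimates for $\nabla\varphi$): The Duhamel iteration for $\varphi$ and the singular Gr\"onwall inequality give $\|\nabla\varphi(t)\|_\infty\le C(T-t)^{-1/2}\|\zeta\|_\infty$. Inserting this bound once more into Duhamel's formula, we get
\begin{equation}\label{split}
\varphi=e^{\sigma(T-t)\Delta}\beta\zeta(T)+\varphi^1,\qquad\|\nabla\varphi^1\|_\infty\le C\|\zeta\|_\infty .
\end{equation}
For the first term, we claim that $\psi:=e^{\sigma(T-t)\Delta}\chi$ satisfies
\begin{equation}\label{Cacc}
\|y\nabla\psi\|_{L^2(Q)}\le C\|\chi\|_\infty\|y\|_W,\qquad y\in W,\quad\chi\in L^\infty(X).
\end{equation}
By smoothing and Fatou's lemma, it suffices to treat smooth $\chi$. Then
\[
\frac d{dt}\int\psi^2y^2=2\sigma\int y^2|\nabla\psi|^2+4\sigma\int\psi y\nabla\psi\cdot\nabla y+2\la\pa_ty,\psi^2y\ra,
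\]
and $\|\psi^2y\|_{H^1}\le C\|\chi\|_\infty^2\|y\|_{H^1}+2\|\chi\|_\infty\|y\nabla\psi\|_2$. Integration in time and Young's inequality prove \eqref{Cacc}.

We apply \eqref{split} and \eqref{Cacc} with $y=w$ and with $y$ equal to each component of $\mu[w]$. The norms of these components in $W$ and $L^2(Q)$ are controlled by those of $w$. Together with \eqref{Rc}, this proves \eqref{Ra}.

\smallskip
\noindent$\bullet$ (Reduction to finitely many observations): For $z\in\cK$ and $u'\in\cU$, the functions $\beta\zeta(T)$ form a precompact subset of $C(X)$, by Lemma \ref{L:f}. Given $\veps>0$, we can thus write $\beta\zeta(T)=\chi_1+\chi_2$, where $\|\chi_1\|_\infty\le\veps$ and $\chi_2:=e^{\tau\Delta}\beta\zeta(T)$ for a fixed small $\tau$. The heat evolution of $\chi_2$ has gradient bounded by $C_\veps$. Using \eqref{Cacc} for $\chi_1$, we obtain
\[
|\mathcal R|\le C\veps\|v\|^2+C_\veps\|v\|\,\|w\|_{L^2(Q)} .
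\]
Finally, for each $\veps'>0$ there is $\ell$ such that every $y\in W$ with zero spatial mean satisfies
\[
\|y\|_{L^2(Q)}^2\le\veps'\|y\|_W^2+\ell\sum_{i\le\ell}\la y,e_i\ra_H^2 .
\]
Otherwise, there would be unit vectors $y_\ell\in W$ with $\|y_\ell\|_{L^2(Q)}^2\ge\veps'$ and $\la y_\ell,e_i\ra_H\to0$ for each $i$. Since $\alpha>0$, they would converge weakly to zero in $W$. This contradicts the compactness of $W\subset L^2(Q)$. Choosing first $\veps$ and then $\veps'$ small, and enlarging $\ell$, we obtain \eqref{Rb}.
\end{proof}

Next, we transfer this estimate to the corrected functionals.

\begin{lemma}\label{L:gard}
Let $m\ge1$, and let $\cK\subset\cZ$ be compact. There are $\ell$, $N_0$ and $C$ such that, for $z\in\cK$, $N\ge N_0$, $u'=u^{N,m}$ and $u\in\cU$,
\[
\tfrac18\|v\|^2\le\cJ_{N,m}(u)-\cJ_{N,m}(u')+C\sum_{i\le\ell}\la S_{N,m}[u]-S_{N,m}[u'],e_i\ra_H^2+CN^{-m}\|v\| .
\]
\end{lemma}

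\begin{proof}
Let $\mathbf Y(s)$ be the finite family formed by $f$ and the $G^j_k$ with $1\le j<m$, for the control $u'+sv$, $0\le s\le1$. Write $\delta^2$ for the centered second difference in $s$ with step $h$.

Each flux in the system for $\mathbf Y$ is a finite sum of terms. Each term is a product of a smooth kernel, one component of the control, and components of $\mathbf Y$, possibly integrated in some variables. All factors are bounded, and the second difference of the control is zero. The second difference of such a term consists of terms with one factor $\delta^2\mathbf Y$ and terms with two first differences. First differences of $\mathbf Y$ are at most $Ch\|v\|$ in $L^2$, by Lemma \ref{L:f} and \eqref{corrbd}. Hence \eqref{heat} with $r=r'=1$ gives
\[
\|\delta^2\mathbf Y(t)\|_1\le C\int_0^t(t-t')^{-1/2}\Big(\|\delta^2\mathbf Y(t')\|_1+h^2\|v\|\big(\|v(t')\|_2+\|v\|\big)\Big)dt' .
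\]
Split the integral containing $\|v(t')\|_2$ at $t-t'=TN^{-2m}$. We use $\|v(t')\|_2\le C$ near $t$ and the Cauchy--Schwarz inequality elsewhere. For $N\ge2$, the singular Gr\"onwall inequality then yields
\[
\sup_t\|\delta^2\mathbf Y(t)\|_1\le Ch^2\|v\|\big(\sqrt{\log N}\,\|v\|+N^{-m}\big).
\]

Now let $\phi(s):=(\cJ_{N,m}-\cJ)(u'+sv)$. We have
\[
\cJ_{N,m}-\cJ=\big\la S_{N,m}-f,\tfrac12(S_{N,m}+f)-z\big\ra_H,\qquad S_{N,m}-f=\sum_{1\le j<m}N^{-j}g_j .
\]
The same product rule shows that
\[
|\delta^2\phi|\le\Theta h^2,\qquad\Theta:=CN^{-1}\|v\|\big(\sqrt{\log N}\,\|v\|+N^{-m}\big).
\]
Thus the Lipschitz function $\phi(s)+\Theta s^2/2$ is convex, and $\phi(1)-\phi(0)-\dot\phi(0+)\ge-\Theta/2$. Since $u'$ is a minimizer, $d\cJ(u';v)+\dot\phi(0+)\ge0$. Lemma \ref{L:second} now gives
\[
\cJ_{N,m}(u)-\cJ_{N,m}(u')\ge\tfrac14\|v\|^2-\ell\sum_{i\le\ell}\la w,e_i\ra_H^2-\tfrac12\Theta .
\]
Finally, $\|S_{N,m}[u]-S_{N,m}[u']-w\|_H\le C\|v\|/N$. For large $N$, the error terms that are quadratic in $v$ are absorbed.
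\end{proof}

The remaining observations are controlled by varying the target. We display the target as a second argument when needed. For fixed $m$ and $\ell$, define
\begin{align*}
\Phi_N(z)&:=\tfrac12\|z\|_H^2-\min_\cU\cJ_{N,m}(\cdot\,;z)\\
&\phantom{:}=\max_{u\in\cU}\Big\{\la S_{N,m}[u],z\ra_H-\tfrac12\|S_{N,m}[u]\|_H^2-\tfrac12\|u\|^2\Big\},\\
\Lambda_N(z)&:=\sup_{a\in\bbr^\ell\setminus\{0\}}\frac{\Phi_N(z+a\cdot e)+\Phi_N(z-a\cdot e)-2\Phi_N(z)}{|a|^2}.
\end{align*}
The functions $\Phi_N$ are convex, and they are Lipschitz and locally bounded uniformly in $N$. The function $\Lambda_N$ is Borel, with values in $[0,\infty]$.

\begin{lemma}\label{L:alex}
If $\Lambda_N(z)<\infty$, $u'=u^{N,m}$ and $u\in\cU$, then
\begin{equation}\label{obs}
\sum_{i\le\ell}\la S_{N,m}[u]-S_{N,m}[u'],e_i\ra_H^2\le4\Lambda_N(z)\big(\cJ_{N,m}(u)-\cJ_{N,m}(u')\big).
\end{equation}
For any summable sequence $\theta_N\ge0$, we have $\sup_N\theta_N\Lambda_N(z)<\infty$ for $\gamma$-almost every $z$. Moreover, $\sup_N\gamma(\Lambda_N>t)\to0$ as $t\to\infty$.
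\end{lemma}

\begin{proof}
Use $u$ as a competitor in $\Phi_N(z+a\cdot e)$ and $u'$ in $\Phi_N(z-a\cdot e)$. This gives
\[
\la S_{N,m}[u]-S_{N,m}[u'],a\cdot e\ra_H-\Lambda_N(z)|a|^2\le\cJ_{N,m}(u)-\cJ_{N,m}(u').
\]
Maximizing in $a$ proves \eqref{obs}.

The function $\Phi:=\sum_N\theta_N\Phi_N$ is convex and Lipschitz. By Alexandrov's theorem \cite[Section 6.4]{EG}, for every $z$ the map $a\mapsto\Phi(z+a\cdot e)$ has a second-order Taylor expansion at almost every point of $\bbr^\ell$. At such a point, its second difference quotients are bounded; for large increments this follows from the Lipschitz bound. The second differences of all the summands are nonnegative, so $\sup_N\theta_N\Lambda_N$ is finite there. By \eqref{Fub}, it is finite $\gamma$-almost everywhere.

If the last assertion failed, there would be $\eta>0$ and indices $N_j$ with $\gamma(\Lambda_{N_j}>j^3)\ge\eta$. The previous argument, applied to $\sum_jj^{-2}\Phi_{N_j}$, shows that $j^{-3}\Lambda_{N_j}\to0$ almost everywhere. This is a contradiction.
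\end{proof}

\noindent\textit{Proof of Theorem \ref{T1}(4) and (5):}
Let $\cK\subset\cZ$ be compact, and let $\ell$ be given by Lemma \ref{L:gard}. Taking $u=u^N$ in that lemma and using \eqref{obs} and \eqref{basic}, we find
\begin{equation}\label{final}
\begin{aligned}
\|u^N-u^{N,m}\|&\le C(1+\Lambda_N(z))N^{-m},\\
\cJ_N(u^{N,m})-V_N&\le C(1+\Lambda_N(z))N^{-2m}
\end{aligned}
\end{equation}
for $z\in\cK$. After enlarging $C$, these bounds also hold for $N<N_0$.

For $m=1$, the function $\Lambda_N$ does not depend on $N$. Outside one null set, it is finite for every $\ell$. Fix such a target and take $\cK=\{z\}$. Letting $N\to\infty$ in Lemma \ref{L:gard} and using \eqref{obs}, we see that any minimizer $\bar u$ of $\cJ$ satisfies
\[
\cJ(u)-\cJ(\bar u)\ge c_z\|u-\bar u\|^2,\qquad u\in\cU,
\]
with $c_z>0$. Hence $\bar u$ is unique. The first two estimates in (4) are \eqref{final}, and the third follows from the second and \eqref{Jexp}.

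For $m\ge2$, choose a compact set $\cK$ with $\gamma(\cK)\ge1-\eta/2$. Then choose $t$ such that $\gamma(\Lambda_N>t)\le\eta/2$ for all $N$. On $\cK\cap\{\Lambda_N\le t\}$, \eqref{final} gives the first assertion of (5). For the second, use Lemma \ref{L:alex} with $\theta_N=1/(N\log^2N)$, $N\ge2$, for every $\ell$, and take $\cK=\{z\}$. \qed

\section{Sharpness of the convergence rates}\label{sec:4}

In this section, $f_0$ is continuous and $0\in\cU$. Let $f^\circ:=f[0]=e^{\sigma t\Delta}f_0\in\cZ$, and let $H_0$ be the closure of $\cZ_0$ in $H$. For any square-integrable $u=(\Psi,\kappa)$, let $Au\in H_0$ be the function with zero initial value and flux $(\Psi\omega+\kappa L[f^\circ])f^\circ$. Put $A_\kappa u:=A(0,\kappa)$.

\begin{lemma}\label{L:lin}
As $\|u\|\to0$ in $\cU$, we have $\|f[u]-f^\circ\|_\infty\to0$ and
\[
f[u]=f^\circ+Au+o(\|u\|),\qquad g_1[u]=-A_\kappa u+o(\|u\|)\quad\text{in }H .
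\]
\end{lemma}

\begin{proof}
The fluxes of $f$, $g_1$ and $G^1_2$ are bounded pointwise by $C|u(t,\omega_i)|$. By \eqref{heat} with $r=2n+3$ and $r'=\infty$, and H\"older's inequality in time,
\[
\|f-f^\circ\|_\infty+\|g_1\|_\infty+\|G^1_2\|_\infty\le C\|u\|_{L^r(Q)}\le C\|u\|^{2/r}.
\]
By \eqref{MF} and \eqref{g1}, the fluxes of $f-f^\circ-Au$ and $g_1+A_\kappa u$ are thus bounded by $C\|u\|^{2/r}|u|$. The claim follows from \eqref{energy}.
\end{proof}

\subsection{Proof of Theorem \ref{T2}(1)}

We compare optimal controls along a segment of targets. This avoids having to determine where the constraints are active.

\smallskip
\noindent$\bullet$ (Step 1: targets near $f^\circ$): Every minimizer satisfies $\|\bar u\|\le\|z-f^\circ\|_H$. By Lemma \ref{L:lin} and \eqref{Ra}, there is an open ball $\mathcal O_0\subset\cZ$ centered at $f^\circ$ on which
\[
\cJ(u;z)-\cJ(\bar u;z)\ge\tfrac14\|u-\bar u\|^2,\qquad u\in\cU .
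\]
Hence the minimizer $\bar u(z)$ is unique. Add the inequalities for two targets $z,z'\in\mathcal O_0$. The sum of their left-hand sides is $\la f[\bar u(z)]-f[\bar u(z')],z-z'\ra_H$, so
\begin{equation}\label{zLip}
\|\bar u(z)-\bar u(z')\|\le C\|z-z'\|_H,\qquad \cJ(\bar u(z');z)-V(z)\le C\|z-z'\|_H^2 .
\end{equation}
By \eqref{basic} and \eqref{Jexp}, the conclusions of Theorem \ref{T1}(4) hold uniformly on $\mathcal O_0$, and
\begin{equation}\label{rho}
\rho_N(z):=\cJ_N(\bar u(z);z)-V_N(z)\le CN^{-1}\|u^N-\bar u(z)\|\le CN^{-2}.
\end{equation}
Let $c(z):=\cI(\bar u(z);z)$. It suffices to prove that the Borel set
\[
\mathcal S:=\Big\{z\in\mathcal O_0:c(z)>0,\ \limsup_{N\to\infty}N^2\rho_N(z)>0\Big\}
\]
has positive measure.

\smallskip
\noindent$\bullet$ (Step 2: choice of a direction): Consider the nonnegative operators $\sT:=AA^*$ and $\sT_\kappa:=A_\kappa A_\kappa^*=A_\kappa A^*$ on $H_0$. We claim that the quadratic form $y\mapsto\la\sT_\kappa y,(I-\sT)y\ra_H$ is not identically zero.

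Otherwise, $\sT_\kappa$ anticommutes with $I-\sT$. Then $\sT_\kappa^2$ commutes with $I-\sT$, and so does its nonnegative square root $\sT_\kappa$. Thus $(I-\sT)\sT_\kappa=0$. Since $\sT_\kappa$ and $A_\kappa$ have the same closed range, it follows that $\|A^*y\|=\|y\|_H$ on the range of $A_\kappa$.

For $\chi\in C_c^\infty(0,T)$, the function $y=\chi(t)\,\omega\cdot\mu[f_0]$ belongs to this range. Indeed, $L[f^\circ]=e^{-\sigma nt}\nabla(\omega\cdot\mu[f_0])$ and $f^\circ>0$ for $t>0$, so we can take
\[
\kappa=\frac{e^{\sigma nt}(\dot\chi+\sigma n\chi)}{nf^\circ}.
\]
These functions vanish at $t=T$, and they form an infinite-dimensional space because $\mu[f_0]\ne0$. As a map into $L^2(Q)$, the operator $A$ is compact. Hence $\|A^*y\|\to0$ along an orthonormal sequence of such functions. This contradiction proves the claim.

By density, there is $\zeta\in\mathcal D$ such that $y:=(I+\sT)^{-1}\zeta$ satisfies $\la\sT_\kappa y,(I-\sT)y\ra_H\ne0$. In particular, $\la\sT_\kappa y,y\ra_H>0$.

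\smallskip
\noindent$\bullet$ (Step 3: expansion along this direction): By Lemma \ref{L:lin}, as $s\downarrow0$,
\[
s^{-2}\cJ(sv;f^\circ+s\zeta)=\tfrac12\|Av-\zeta\|_H^2+\tfrac12\|v\|^2+o(1),
\]
uniformly for bounded $v\in s^{-1}\cU$. The sets $s^{-1}\cU_{q,M}$ increase as $s\downarrow0$, and their union is dense. The limiting functional is strongly convex, with minimizer $A^*y$. Hence $\bar u_s:=\bar u(f^\circ+s\zeta)=sA^*y+o(s)$, and
\[
f[\bar u_s]-f^\circ-s\zeta=-sy+o(s),\qquad g_1[\bar u_s]=-s\sT_\kappa y+o(s).
\]
In particular, $c(f^\circ+s\zeta)=s^2\la\sT_\kappa y,y\ra_H+o(s^2)$. Define
\[
\Gamma(z):=c(z+2\veps\zeta)-c(z+\veps\zeta)+\int_\veps^{2\veps}\la g_1[\bar u(z+s\zeta)],\zeta\ra_H\,ds .
\]
Since $\zeta=(I+\sT)y$, we get
\[
\Gamma(f^\circ)=\tfrac32\veps^2\la\sT_\kappa y,(I-\sT)y\ra_H+o(\veps^2).
\]
Fix $\veps>0$ small. By continuity, there is an open neighborhood $\mathcal O_1$ of $f^\circ$ such that every $z\in\mathcal O_1$ has the following properties: $z+s\zeta\in\mathcal O_0$ for $0\le s\le3\veps$, $c(z+s\zeta)>0$ for $\veps\le s\le2\veps$, and $\Gamma(z)\ne0$.

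\smallskip
\noindent$\bullet$ (Step 4: an averaged lower bound): Fix $z\in\mathcal O_1$, and write $z_s:=z+s\zeta$ and $u_s:=\bar u(z_s)$. The functions
\[
c_N(s):=N(\cJ_N-\cJ)(u_s;z_s)
\]
converge uniformly to $c(z_s)$. The difference $\cJ_N-\cJ$ is affine in the target, with linear part $-\la E_1,\cdot\,\ra_H$. Using $u_{s+\delta}$ as a competitor for $V_N(z_s)$, and then \eqref{zLip}, we obtain
\[
\rho_N(z_s)\ge-C\delta^2+\frac{c_N(s)-c_N(s+\delta)}N-\delta\la E_1[u_{s+\delta}],\zeta\ra_H .
\]
Take $\delta=\theta/N$ with a fixed real $\theta$, and integrate over $s\in[\veps,2\veps]$. Since $NE_1\to g_1$ uniformly on $\cU$,
\[
\liminf_{N\to\infty}\int_\veps^{2\veps}N^2\rho_N(z_s)\,ds\ge-C\veps\theta^2-\theta\,\Gamma(z).
\]
The right-hand side is positive for $\theta=-\Gamma(z)/(2C\veps)$. By \eqref{rho} and the reverse Fatou lemma, $z_s\in\mathcal S$ for a set of $s$ of positive Lebesgue measure. This holds for every $z\in\mathcal O_1$, and $\gamma(\mathcal O_1)>0$. Hence $\gamma(\mathcal S)>0$ by \eqref{Fub}. \qed

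\subsection{Proof of Theorem \ref{T2}(2)}

Let $\Omega:=\mathbf e_2\mathbf e_1^\top-\mathbf e_1\mathbf e_2^\top$. We identify the constant control $(\theta\Omega,\kappa)$ with $(\theta,\kappa)\in\bbr^2$. The Duhamel equations for $(f,G^1_2,g_1)$ are polynomial in spaces of continuous functions, and all fluxes vanish when $(\theta,\kappa)=0$. By the implicit function theorem, $\cJ$ and $\cI$ are smooth near the origin.

For $\kappa=0$, we have $g_1=0$ and
\[
f=1+\tfrac12e^{-\sigma nt}\,\omega\cdot(\mathbf e_1\cos\theta t+\mathbf e_2\sin\theta t).
\]
Consequently,
\[
\cJ(\theta,0)=\text{const}+\frac1{4d}\Big(\alpha\int_0^Te^{-\sigma nt}\cos\theta t\,dt+\beta e^{-\sigma nT}\cos\theta T\Big)+\frac{\lambda_1T|\Omega|^2}2\theta^2 .
\]
Thus $\pa_\theta\cJ(0)=0$, and $\pa_\theta^2\cJ(0)<0$ for small $\lambda_1$.

Next, let $y:=A(0,1)$ and $\nu(t):=\mathbf e_1\cdot\mu[y(t)]$. Then $\nu(0)=0$ and
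\[
\dot\nu+\sigma n\nu=\frac{e^{-\sigma nt}}{2d}\int_Xf^\circ|\bbp(\omega)\mathbf e_1|^2d\omega>0,
\]
so $\nu(t)>0$ for $t>0$. Since $f^\circ-z=\frac12(1+e^{-\sigma nt})\,\omega\cdot\mathbf e_1$, Lemma \ref{L:lin} gives
\[
\pa_\kappa\cJ(0)=\la f^\circ-z,y\ra_H=:a>0,\qquad\pa_\kappa\cI(0)=-a .
\]
Near the origin, the level set $\{\cJ=\cJ(0)\}$ is therefore a graph $\kappa=\psi(\theta)$ with $\psi(0)=\dot\psi(0)=0$ and $\ddot\psi(0)>0$. Since $\cI(\theta,0)=0$, we also have $\cI(\theta,\kappa)\le-a\kappa/2$ near the origin for $\kappa\ge0$.

Define
\[
\theta_N:=\sup_{j\ge N}\Big(\veps_j+\frac1j\Big)^{1/4},\qquad\varrho(s):=\sum_{j\ge1}2^{-j}(|s|-\theta_j)_+^2 .
\]
The function $\varrho$ is convex and positive away from zero, with $\varrho(s)\le s^2$ and $\varrho(\theta_N)\le2^{-N}\theta_N^2$. For small $\theta_0>0$, the set
\[
\cU:=\{(\theta,\kappa):|\theta|\le\theta_0,\ \psi(\theta)+\varrho(\theta)\le\kappa\le\theta_0\}
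\]
is admissible. Since $\pa_\kappa\cJ>0$ near the origin, $\bar u=0$ is the unique minimizer of $\cJ$ on $\cU$.

For large $N$, the control $v^N:=(\theta_N,\psi(\theta_N)+\varrho(\theta_N))$ belongs to $\cU$. By \eqref{Jexp} and $\theta_N^2\ge N^{-1/2}$, there is $c>0$ such that
\[
V_N\le\cJ_N(v^N)\le\cJ(0)+C2^{-N}-\frac{2c\theta_N^2}N+\frac C{N^2}\le\cJ(0)-\frac{c\theta_N^2}N
\]
for large $N$. On the other hand, $\cJ_N(0)=\cJ(0)$, so \eqref{basic} with $m=1$ gives $\cJ(0)-V_N\le C\|u^N\|/N$. Hence
\[
\|u^N-\bar u\|\ge\frac cC\,\theta_N^2\ge\frac cC\sqrt{\veps_N}\ge\veps_N
\]
for all large $N$. \qed

\end{document}
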